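\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\bl}{\bar{\lambda}}
\newcommand{\BR}{\textsc{BayesRegret}}
\newcommand{\kl}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}

\title{Bayesian Reinforcement Learning with Limited Retention:\\
A Coding Theorem and an Exponential Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rate-distortion accounts of learning limit the information that passes from beliefs to actions, but let the beliefs grow without bound. We study agents whose entire internal state may never carry more than $C$ nats about the environment. We first prove a coding theorem. For every prior over $N$-armed bandits and every $C>0$, the least Bayesian regret of such an agent over $T$ periods is $T\cD(C)+\widetilde O(\sqrt{NT})$, where $\cD$ is the distortion-rate function of the prior. An analogous result holds for episodic Markov decision processes. We then show that making full use of rich feedback requires exponentially more capacity than acting optimally does. An optimal action carries at most $\log N$ nats, yet the capacity needed to preserve the information-ratio guarantee of Thompson Sampling is $N$, up to logarithmic factors. The lower bound holds even for agents with infinite physical memory.
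\end{abstract}

\section{Introduction}

A normative theory of bounded cognition should say how well an agent of a given capacity can do. Capacity-limited Bayesian reinforcement learning \citep{avr21,avr22,ahgv23} approaches this question through rate-distortion theory. An agent compresses its posterior into a target action that needs few bits to describe, and its regret is bounded by the distortion of that target plus the cost of learning it.

This account constrains choice but leaves inference free. The agent holds an exact posterior, so a limit on the rate of its target does not limit what it knows, and the regret bounds have no matching converse. \citet[Section 4.3]{ahgv23} single out this assumption and propose treating what the agent \emph{retains} as a second compression problem. They also point to evidence that animals perceive far more precisely than they choose. Two questions follow. If everything an agent retains is counted, does the distortion-rate function describe what it can achieve? And is there a reason for a learner to retain much more than its decisions express?

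We answer both. In the first part of the paper, we show that the distortion-rate function is the exact limit on regret per period. An agent can approach it at the minimax rate, up to logarithms, without ever exceeding its capacity (Theorem~\ref{thm:bandit}). A similar result holds in episodic reinforcement learning (Theorem~\ref{thm:mdp}). These agents keep no posterior. In the second part, we turn to problems in which one observation informs many actions, so that Thompson Sampling learns much faster than the minimax bandit rate. About $N$ nats suffice to preserve this advantage (Theorem~\ref{thm:suff}), and about $N$ nats are necessary (Theorem~\ref{thm:gap}), although the decision being learned carries at most $\log N$.

\section{Capacity-Limited Inference}

\subsection{Preliminaries}

Logarithms are natural, and $c$ denotes a universal constant that may change from line to line. All spaces are standard Borel. There are $N\ge2$ actions and $T\ge2$ periods. An environment $\cE$ is drawn from a known prior. In period $t$ the agent takes an action $A_t$ and receives an observation $O_t$ whose law, given $\cE$ and the past, depends only on $(\cE,A_t)$. The reward is a known function of $(A_t,O_t)$ with values in $[0,1]$. We write $\mu(a)$ for the mean reward of $a$ under $\cE$ and set $\mu^\star=\max_a\mu(a)$. Then
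\[
\BR=\bE\Big[\sum_{t=1}^T\big(\mu^\star-\mu(A_t)\big)\Big].
\]
A \emph{channel} $\delta(a\mid\cE)$ generates a target action $\tA$. Its rate is $I(\delta)=\bI(\cE;\tA)$ and its distortion is $d(\delta)=\bE[\mu^\star-\mu(\tA)]$, as in \citet{rvr22}. The distortion-rate function is
\[
\cD(R)=\inf\{d(\delta):I(\delta)\le R\}.
\]

\begin{fact}\label{fact:D}
The infimum is attained. The function $\cD$ is convex and non-increasing, $\cD(\log N)=0$, and $\cD(R-s)-\cD(R)\le\min\{\sqrt{s/2},\,s/R\}$ for $0<s\le R$.
\end{fact}

\subsection{Agents and Their Load}

An \emph{agent} has a state $U_t$, with $U_1$ independent of $\cE$. It draws $A_t$ from a law determined by $U_t$, and then draws $U_{t+1}$ from a law determined by $(U_t,A_t,O_t)$. These laws may depend on $t$, $T$ and the prior. Nothing else survives from one period to the next.

We call $\bI(\cE;U_t)$ the agent's \emph{load}. The agent has \emph{capacity $C$} if its load is at most $C$ in every period. Let $\BR^\star(T,C)$ be the infimum of the regret over such agents. By data processing, $\bI(\cE;A_t)\le C$, so
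\begin{equation}\label{eq:converse}
\bE[\mu^\star-\mu(A_t)]\ge\cD(C)\qquad\text{in every period.}
\end{equation}
If $H_t$ is the history of actions and observations, then $\bI(\cE;U_t)\le\bI(H_t;U_t)$, which is at most the logarithm of the number of states. A lower bound in terms of load therefore also applies to these two other measures of capacity.

\section{Reinforcement Learning with Limited Retention}

\subsection{Multi-Armed Bandit}

It is not clear that \eqref{eq:converse} can be approached. An action with distortion $\cD(C)$ may use all $C$ nats, leaving no room for the statistics needed to find it. Our first result shows that this conflict is cheap to resolve. We use the convention $1/0=\infty$.

\begin{theorem}\label{thm:bandit}
For every prior and every $C>0$,
\[
0\le\BR^\star(T,C)-T\cD(C)\le c\min\left\{\sqrt{(1+C)NT\log^3(NT)},\ N\log^5(NT)\Big(\frac1C+\frac1{\cD(C)}\Big)\right\}.
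\]
The upper bound is attained by an agent with $O(\log(NT))$ bits of physical memory.
\end{theorem}

Since $\cD(\log N)=0$, we may replace $C$ by $\min\{C,\log N\}$, so the first term is $\widetilde O(\sqrt{NT})$. For $T\ge N$, this cannot be improved beyond logarithms uniformly over priors and capacities \citep{auer02}. As a special case, let $C$ be the prior entropy of the optimal action. Then $\cD(C)=0$, and an agent can have regret $\widetilde O(\sqrt{NT})$ while never knowing more than that entropy. When the capacity binds, so that $\cD(C)>0$, the second term shows that the excess over $T\cD(C)$ is only polylogarithmic in $T$.

Corollary~1 of \citet{ahgv23} states an upper bound of the same shape as our first term, for an agent with an exact posterior. Its linear term uses root-mean-square distortion and is therefore at least $T\cD(C)$. Theorem~\ref{thm:bandit} removes the posterior and identifies the linear term exactly.

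Optimal channels have the Gibbs form \citep{blahut72}
\begin{equation}\label{eq:gibbs}
\delta_{q,\lambda}(a\mid\cE)=q(a)\,e^{(\mu(a)-v)/\lambda},\qquad v=\lambda\log\sum_{a}q(a)e^{\mu(a)/\lambda}.
\end{equation}
Our agent, Algorithm~\ref{alg}, draws from such a channel \emph{at the true environment} by rejection sampling on observed rewards. It aims at a rate slightly below $C$ and uses the difference to pay for the sampler's working memory, which is occupied only during one randomly placed slot per epoch. The pairs $(q_j,\lambda_j)$ and slot lengths $\ell_j$ are computed in advance from the prior, as specified in Appendix~\ref{app:coding}.

\begin{algorithm}[h]
\caption{Intermittent Gibbs Sampling}\label{alg}
\begin{algorithmic}
\STATE Store an action with the largest prior mean reward
\FOR{epochs $j=0,1,\dots$ of length $2^j$}
\STATE If epoch $j$ is active, choose one of its $\lfloor 2^j/\ell_j\rfloor$ disjoint slots of length $\ell_j$ uniformly at random
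\STATE Outside that slot, play the stored action and ignore all observations
\STATE Inside it, discard the stored action, run a sampler for $\delta_{q_j,\lambda_j}$, and keep only its output
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Episodic Reinforcement Learning}

Consider a Markov decision process (MDP) with $S$ states, $A\ge2$ actions, horizon $H$ and a known initial distribution. Its transitions and its rewards, which lie in $[0,1]$, are unknown and may depend on the stage. A period is now an episode. The agent selects one of the $N=A^{SH}$ deterministic Markov policies, observes the trajectory, and updates its state. Load is thus measured between episodes. We divide returns by $H$, so that this is an instance of our model.

\begin{theorem}\label{thm:mdp}
For every prior over such MDPs and every $C>0$,
\[
0\le\BR^\star(T,C)-T\cD(C)\le\widetilde O\Big(S^2AH^3\sqrt{(1+C)T}\Big),
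\]
where $\widetilde O$ hides a fixed power of $\log(SAHT)$.
\end{theorem}

Unlike the guarantee for value-equivalent sampling \citep{avr22}, this result assumes neither exact inference nor a bound on an information ratio. By data processing, $\cD(C)$ is at most the regret per episode of planning in any compressed MDP of rate $C$.

\subsection{Rich Feedback and the Information Ratio}

The main appeal of information-theoretic regret bounds is that they replace $N$ by a smaller quantity. Following \citet{rvr16} and \citet{avr21}, say that a problem has \emph{information ratio at most $\Gamma$} if, for every distribution of $\cE$ and every target $\tA$,
\[
\big(\bE[\mu(\tA)-\mu(A)]\big)^2\le\Gamma\,\bI\big(\tA;(A,O)\big).
\]
Here $A$ has the law of $\tA$ and is independent of $(\cE,\tA)$, and $O$ is the resulting observation. In a \emph{full-information} problem, the observation lists a reward for every action and its law does not depend on the action taken. Pinsker's and Jensen's inequalities then give $\Gamma=\frac12$, and Thompson Sampling has regret at most $\sqrt{T\log(N)/2}$ \citep{rvr16}.

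An agent can keep guarantees of this kind by retaining only a rounded distribution over its target, however complex the environment is.

\begin{theorem}\label{thm:suff}
If the information ratio is at most $\Gamma$ and $C\ge N\log(e(T+2))$, then for every $R\ge0$,
\[
\BR^\star(T,C)\le T\cD(R)+\sqrt{\Gamma T(R+1)}.
\]
\end{theorem}

Theorem~\ref{thm:bandit} suggests that a capacity close to $R$ might be enough here too. In fact, exponentially more is needed.

\begin{theorem}\label{thm:gap}
Let $N\ge1000$ and $1\le C\le N$. For every $T$ there is a full-information problem with $N$ actions and Bernoulli rewards on which every agent with $\frac1T\sum_{t=1}^T\bI(\cE;U_t)\le C$ has
\[
\BR\ge\min\left\{\frac T{24},\ \frac1{6000}\Big(\frac NC\Big)^{1/4}\sqrt T\right\}.
\]
\end{theorem}

Taking $R=\log N$ in Theorem~\ref{thm:suff} and rearranging Theorem~\ref{thm:gap} locates the required capacity up to logarithms.

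\begin{corollary}\label{cor}
Let $N\ge1000$, $\kappa\ge1$ and $T>576\kappa^2\log N$. Let $C^\star$ be the infimum of all $C\ge1$ such that $\BR^\star(T,C)\le\kappa\sqrt{T\log N}$ on every full-information problem with $N$ actions. Then
\[
\frac{N}{c\,\kappa^4\log^2N}\le C^\star\le N\log(e(T+2)).
\]
\end{corollary}

Lower bounds on physical memory do not imply Theorem~\ref{thm:gap}, because agents with small load can be very powerful. Suppose that $\cE=x$ is uniform on $\{0,1\}^k$ and that each observation reveals $(i,x_i)$ for a uniformly random $i$. An agent can compute \emph{any} Boolean function $f(x)$ with load at most $\log2$, using a variant of the one-time truth tables of cryptography \citep{ishai13}. It starts with a uniformly random table $B:\{0,1\}^k\to\{0,1\}$ subject to $B(0)=0$. On first seeing index $i$, it shifts the table's addresses by $x_i$ in coordinate $i$ and forgets $x_i$. Once all indices have appeared, $B(x)=0$. The agent adds $f$ to the table modulo two and repeats the shifts with new observations, ending with $B(0)=f(x)$. Given $x$ and the indices seen, the table is always uniform on half of all tables, so the load never exceeds $\log2$.

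At the midpoint of this computation, $\sum_i\bI(x_i;U_t\mid x_{-i})$ is of order $k$. A lower bound therefore cannot treat one action at a time by conditioning on the parameters of the others. Our proof conditions instead on their \emph{future rewards}. It then shows that an agent cannot become sensitive to a rare large mean without first retaining small differences among the ordinary means.

\section{Discussion}

\subsection{Related Work on Capacity, Memory, and Sampling}

\citet{rvr22} connected regret to rate-distortion theory, and \citet{avr21,avr22} designed agents that compute their own targets. \citet{lu23} introduced environment proxies to describe what an agent retains. \citet{shufaro25} relate regret to the information that a history accumulates about the optimal action. Load differs in that it counts all information about the environment and falls when the agent forgets. \citet{kumar23} constrain $\bI(H_t;U_t)$. Under that constraint, \citet{wen25} give conditions under which incremental updates attain the distortion-rate limit in linear-Gaussian prediction. Theirs is the closest precedent we know for Theorem~\ref{thm:bandit}, although it involves no exploration. \citet{zou26} study regret when contexts must be compressed into a bounded number of memory states.

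For physical memory, small space suffices in bandits \citep{liau18}, and the first stage of our bandit sampler uses the same idea of repeated passes with a running threshold. Large space is necessary for many learning problems \citep{shamir14,raz16,brown22}. For prediction with experts, \citet{srinivas22} prove a lower bound of order $\sqrt{NT/M}$ on regret with $M$ bits, and \citet{peng23} give a nearly matching algorithm. Theorem~\ref{thm:gap} has a smaller exponent, but it allows infinite memory and charges only for information about the environment. It shows that the same threshold of about $N$ persists. Keeping a distribution over the target alone, as in Theorem~\ref{thm:suff}, is close in spirit to \citet{xu23}.

Rejection sampling from Gibbs distributions is a standard model of bounded rationality \citep{ortega15}. \citet{dughmi17} sample from them exactly given only noisy utilities, by first estimating the largest utility. We follow that outline and use the Poisson estimator described by \citet{beskos06}. Our samplers must also have small memory and small regret.

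\subsection{Limitations}

Load is an average, like any Shannon rate. Algorithm~\ref{alg} exploits this by randomizing when it learns, and Theorems~\ref{thm:bandit} and~\ref{thm:mdp} do not assert that $e^C$ physical states suffice. We do not restrict computation, and we have not optimized constants or the polynomial in Theorem~\ref{thm:mdp}. Corollary~\ref{cor} determines the capacity threshold, but we do not know whether the exponent $1/4$ in Theorem~\ref{thm:gap} is sharp below it.

\subsection{Conclusion}

The distortion-rate function gives the long-run performance of an agent that is charged for everything it knows about its environment. Learning as quickly as rich feedback allows is a separate demand, and it can take exponentially more capacity. This gives a normative reason for the asymmetry between inference and choice that \citet{ahgv23} build into their model.

\appendix

\section{Proof of Theorems \ref{thm:bandit} and \ref{thm:mdp}}\label{app:coding}

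The lower bounds follow from \eqref{eq:converse}. For the upper bounds we may assume $C\le\log N$. We first reduce the problem to sampling from Gibbs channels, and then construct the samplers.

\subsection{Choosing the Targets}

\begin{proof}[Proof of Fact~\ref{fact:D}]
Channels form a closed, bounded, convex subset of the $L^2$ space of the prior. On this set $d$ is continuous and linear, and $I$ is continuous and convex. This gives convexity of $\cD$, and attainment by weak compactness. An optimal action has rate at most $\log N$. Pinsker's inequality, applied to the law of $(\cE,\tA)$ and the product of its marginals, gives $\cD(0)-\cD(s)\le\sqrt{s/2}$. By convexity, $\cD(R-s)-\cD(R)$ is at most both $\cD(0)-\cD(s)$ and $(s/R)(\cD(0)-\cD(R))$.
\end{proof}

The next lemma ties the unused capacity to the temperature $\lambda$, which will determine how long sampling takes.

\begin{lemma}\label{lem:target}
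For $0<b<C$ there are $\lambda>0$ and $q$ such that $\delta=\delta_{q,\lambda}$ minimizes $d+\lambda I$ over all channels, with
\[
I(\delta)=C-b(1+\lambda^{-2}),\qquad d(\delta)+\lambda I(\delta)=\bE[\mu^\star-v].
\]
\end{lemma}
\begin{proof}
Let $R$ minimize the continuous function $\cD(R)-2\sqrt{b(C-b-R)}$ on $[0,C-b]$. Moving a distance $s$ from the right endpoint raises $\cD$ by $O(s)$ and lowers the second term by $2\sqrt{bs}$, so $R<C-b$. The second term has derivative $\lambda=\sqrt{b/(C-b-R)}$ at $R$, so $R=C-b(1+\lambda^{-2})$. By the first-order conditions, $R$ minimizes the convex function $R'\mapsto\cD(R')+\lambda R'$ on $[0,\infty)$. Any channel $\delta$ attaining $\cD(R)$ therefore minimizes $d+\lambda I$ and has rate exactly $R$.

Let $q$ be the marginal of $\delta$. For any channel $\delta'$ supported within the support of $q$, \eqref{eq:gibbs} gives
\[
d(\delta')+\lambda\,\bE\,\kl{\delta'}{q}=\bE[\mu^\star-v]+\lambda\,\bE\,\kl{\delta'}{\delta_{q,\lambda}}.
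\]
Also $I(\delta')\le\bE\,\kl{\delta'}{q}$, with equality for $\delta'=\delta$. Taking $\delta'=\delta_{q,\lambda}$ shows that the minimum of $d+\lambda I$ is at most $\bE[\mu^\star-v]$. Taking $\delta'=\delta$ then shows that equality holds and that $\delta=\delta_{q,\lambda}$ almost surely.
\end{proof}

\subsection{From Samplers to Agents}

Write $\bl=\min\{\lambda,1\}$. Let $n\ge1$ and $m\ge\log(NT)$. We say that a problem \emph{has $(n,m)$-samplers} if, for all $q$ and $\lambda$ with $\ell=\lceil n/\bl^2\rceil\le T$, there is a routine with the following properties in every environment.
\begin{enumerate}
\item[(S1)] It starts from a fixed state, acts for exactly $\ell$ periods using at most $e^m$ states, and outputs an action.
\item[(S2)] The law of its output is within $1/T$ of $\delta_{q,\lambda}(\cdot\mid\cE)$ in total variation.
\item[(S3)] The expected sum of $v-\mu(A_t)$ over its $\ell$ periods is at most $m\lambda\ell$.
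\end{enumerate}

\begin{lemma}\label{lem:schedule}
If a problem has $(n,m)$-samplers, there is an agent of capacity $C$ with
\[
\BR\le T\cD(C)+c\min\left\{\sqrt{(1+C)nmT},\ nm\log T\,\Big(\frac1C+\frac{\log N}{\cD(C)}\Big)\right\}.
\]
\end{lemma}
\begin{proof}
We run Algorithm~\ref{alg} for $0\le j\le\log_2T$. Put $b_j=8nm/2^j$, and call epoch $j$ active if $b_j<C$. Since $C\le m$, epoch $0$ is not active. For active $j$, take $q_j$, $\lambda_j$ and $\delta_j$ from Lemma~\ref{lem:target} with $b=b_j$. Let $\ell_j$ be the duration of the corresponding sampler, and set
\[
\sigma_j=C-I(\delta_j)=b_j(1+\lambda_j^{-2}).
\]
We have $\ell_j\le2n(1+\lambda_j^{-2})$, so $2^j/\ell_j\ge4m/\sigma_j\ge4$. In particular $\ell_j\le T$, and the number of slots $k_j$ is at least $2m/\sigma_j$.

\emph{Capacity.} We claim that $\sigma_j\le\sigma_{j-1}$ when both epochs are active. Adding the optimality inequalities for $\delta_j$ and $\delta_{j-1}$ gives $(\lambda_j-\lambda_{j-1})(I(\delta_j)-I(\delta_{j-1}))\le0$. If $\sigma_j>\sigma_{j-1}$, it follows that $\lambda_j\ge\lambda_{j-1}$. Since $b_j<b_{j-1}$, this gives $\sigma_j<\sigma_{j-1}$, a contradiction.

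By coupling and Fano's inequality, two laws on $N$ points within $1/T$ in total variation have entropies within $(1+\log(NT))/T\le2m/T$. Apply this to the marginal and conditional laws of the output $\widehat A_j$ of the sampler in epoch $j$. Since $\sigma_j\ge b_j\ge8m/T$,
\[
\bI(\cE;\widehat A_j)\le I(\delta_j)+4m/T\le C-\sigma_j/2.
\]
In an active epoch, the agent's state consists of the slot index, which is independent of $\cE$, and either a stored action or the state of the sampler. Fix a period and condition on the slot index. If the period lies outside the slot, the stored action is $\widehat A_j$, $\widehat A_{j-1}$ or the initial action, and it carries at most $C-\sigma_j/2$ nats. If the period lies inside the slot, which has probability at most $1/k_j$, the sampler carries at most $m$ nats. Hence
\[
\bI(\cE;U_t)\le C-\sigma_j/2+m/k_j\le C.
\]
Before the first active epoch the load is zero.

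\emph{Regret.} Let $x_j=\min\{\sqrt{b_j/2},b_j/C\}+b_j/\lambda_j$, where the last term is omitted if $j$ is not active, and let $x_{-1}=0$. If $j$ is not active, the stored action has distortion $\cD(0)\le\cD(C)+x_j$ by Fact~\ref{fact:D}. If $j$ is active, the optimality of $\delta_j$ and Fact~\ref{fact:D} give
\[
d(\delta_j)\le\cD(C-b_j)+\lambda_j\big(C-b_j-I(\delta_j)\big)=\cD(C-b_j)+b_j/\lambda_j\le\cD(C)+x_j.
\]
By (S2), a period outside the slot has expected regret at most $\cD(C)+\max\{x_{j-1},x_j\}+1/T$.

If $\lambda_j\le1$, then (S3) and Lemma~\ref{lem:target} bound the expected regret within the slot by
\[
\ell_j\big(d(\delta_j)+\lambda_jI(\delta_j)+m\lambda_j\big)\le\ell_jd(\delta_j)+4nm/\lambda_j\le\ell_jd(\delta_j)+2^jx_j.
\]
If $\lambda_j>1$, that regret is at most $\ell_j\le2n=2^jb_j/(4m)\le2^jx_j$, where we used $b_j<C\le m$. The regret of epoch $j$ therefore exceeds $2^j\cD(C)$ by at most $2^j(x_{j-1}+2x_j+1/T)$.

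By \eqref{eq:converse}, the expected excess in each period is nonnegative, so cutting the last epoch off at $T$ only reduces the total. It remains to sum over $j$. The inequality $\sigma_j\le C$ gives $b_j/\lambda_j\le\sqrt{Cb_j}$, which yields the first bound. Comparing $\delta_j$ with an optimal action gives $\cD(C)\le d(\delta_j)\le\lambda_j\log N$, which yields the second.
\end{proof}

\subsection{Tools for Sampling}

Let $L=\lceil10\log(NT)\rceil$. Our routines replace each reward $x$ by an independent bit of mean $x$, and they use only actions in the support of $q$. Fix an environment and write
\[
\delta=\delta_{q,\lambda}(\cdot\mid\cE),\qquad g(a)=\mu(a)+\lambda\log q(a),\qquad g^\star=\max_ag(a).
\]
Then $\delta(a)=e^{(g(a)-v)/\lambda}$, $g\le\mu$ and $g^\star\le v\le g^\star+\lambda L$. We will use three observations.
\begin{enumerate}
\item[(i)] The actions with $g(a)<g^\star-\lambda L$ have total $\delta$-probability at most $Ne^{-L}$.
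\item[(ii)] Suppose each of a sequence of independent trials either fails or outputs $a$ with probability proportional to $\delta(a)(1-\alpha_a)$, where $\alpha_a\in[0,1]$. Then the law of the first output is within $\sum_a\delta(a)\alpha_a$ of $\delta$.
\item[(iii)] A routine that finishes early plays its output for the remaining periods. Given (S2), property (S3) then holds for all $m\ge cL$ under the following condition: when $\lambda\le1$, outside an event of probability at most $1/T$, the sum of $g^\star-\mu(A_t)$ before finishing is $O(\lambda L\ell)$.
\end{enumerate}
To verify (iii), note that $v-\mu\le1$, which settles the case $\lambda>1$. For $\lambda\le1$, the identity $v-\mu(a)=\lambda\log(q(a)/\delta(a))$ gives $\sum_a\delta(a)(v-\mu(a))_+\le\lambda$. The remaining periods thus contribute at most $\ell(\lambda+1/T)$. The exceptional event contributes at most $\ell/T\le1\le\lambda\ell$, and replacing $g^\star$ by $v$ adds at most $\lambda L\ell$.

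\begin{lemma}\label{lem:coin}
Given an action $a$ and a number $u$, a routine can play $a$ at most $48L/\bl^2$ times, using three counters, and then toss a coin with the following property. If $u\ge\mu(a)$, the probability of heads is $(1-\alpha)e^{(\mu(a)-u)/\lambda-1}$ for some $\alpha\in[0,2e^{-L}]$.
\end{lemma}
\begin{proof}
Let $\nu=16L/\bl^2$ and draw $M\sim\mathrm{Poisson}(\nu)$. If $M>3\nu$, declare tails. Otherwise play $a$ exactly $M$ times, let $X$ count the ones, and declare heads with probability $\min\{1,W\}$, where
\[
W=\Big(1+\frac1{\lambda\nu}\Big)^Xe^{-u/\lambda-1}.
\]
Write $\mu=\mu(a)$. Without the cutoff, $X$ and $M-X$ are independent Poisson variables with means $\nu\mu$ and $\nu(1-\mu)$, so $\bE W=e^{(\mu-u)/\lambda-1}$. On the event $F=\{X\le\nu\mu+\bl\nu,\ M\le3\nu\}$ we have $W\le1$. The probability of heads therefore lies between $\widetilde\bP(F)\,\bE W$ and $\bE W$, where $\widetilde\bP$ has density $W/\bE W$.

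Under $\widetilde\bP$, the variables $X$ and $M$ are Poisson with means $\nu\mu+\mu/\lambda$ and $\nu+\mu/\lambda$. Since $1/\lambda\le\bl\nu/2$, both means are at most $3\nu/2$, and $F$ fails only if one of the variables exceeds its mean by $s=\bl\nu/2$. By Bernstein's inequality, each of these events has probability at most $\exp(-s^2/(3\nu+2s/3))\le e^{-L}$.
\end{proof}

\subsection{A Sampler for Bandits}

\begin{lemma}\label{lem:bandit}
Every problem has $(n,m)$-samplers with $n=O(NL^2)$ and $m=O(L)$.
\end{lemma}
\begin{proof}
A \emph{probe} of $a$ at level $y$ and precision $\eps\le1$ plays $a$ repeatedly. After $k$ plays, let $\hat g_k$ be the empirical mean plus $\lambda\log q(a)$, and let $w_k=\sqrt{L/k}$. If $\hat g_k+w_k<y$, the probe \emph{drops} $a$. Otherwise, if $w_k\le\eps$, it returns $\hat g_k-w_k$. It uses at most $2L/\eps^2$ plays.

Call a probe accurate if $|\hat g_k-g(a)|\le w_k$ throughout. By Hoeffding's inequality, this fails with probability at most $2Te^{-2L}\le e^{-L}$. An accurate probe drops $a$ only if $g(a)<y$. If it returns a value, that value lies in $[g(a)-2\eps,g(a)]$ and $g(a)\ge y-2\eps$. It makes play $k+1$ only if $\mu(a)\ge y-2w_k$. Hence, for $y\le1$, the sum of $y-\mu(a)$ over its plays is at most
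\begin{equation}\label{eq:probe}
1+2\sum_{k\le2L/\eps^2}w_k\le7L/\eps.
\end{equation}

\emph{First stage.} Start with $y=\lambda\log\max_aq(a)\in[g^\star-1,g^\star]$. For $\eps=1,\frac12,\frac14,\dots$, probe every action at level $y$ and precision $\eps$, and then replace $y$ by the largest returned value, if there is one. Stop after the first pass with $2\eps\le\bl$. This takes $O(NL/\bl^2)$ plays.

Suppose all these probes are accurate. By induction, a maximizer of $g$ is never dropped, and each pass starts with $y\in[g^\star-4\eps,g^\star]$ and ends with $y\in[g^\star-2\eps,g^\star]$. The final level lies in $[g^\star-\lambda,g^\star]$. By \eqref{eq:probe}, the sum of $g^\star-\mu(A_t)$ over this stage is $O(NL/\bl)$.

\emph{Second stage.} Make up to $8NL$ trials. In each, choose $a$ uniformly and probe it at level $y-\lambda L$ and precision $\bl$. If it is not dropped, toss the coin of Lemma~\ref{lem:coin} with $u=y+\lambda-\lambda\log q(a)$, and output $a$ on heads. If all trials fail, output a fixed action. Both stages together take $O(NL^2/\bl^2)$ plays, which determines $n$.

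Condition on an accurate first stage, so that $u\ge\mu(a)$. If $q$ has $N'$ support points, a trial outputs $a$ with probability
\[
\frac1{N'}\,e^{(v-y)/\lambda-2}\,\delta(a)(1-\alpha_a),
\]
where $\alpha_a\le3e^{-L}$ whenever $g(a)\ge g^\star-\lambda L$. By (i), $\sum_a\delta(a)\alpha_a\le(N+3)e^{-L}$. Since $v\ge y$, each trial succeeds with probability at least $1/(8N)$, so all fail with probability at most $e^{-L}$. There are at most $T$ probes in total. By (ii), the error in total variation is at most $(T+N+4)e^{-L}\le1/T$, which proves (S2).

Suppose $\lambda\le1$ and all probes are accurate. The second-stage level is at least $g^\star-\lambda(L+1)$, and coins are tossed only for actions with $\mu(a)\ge g^\star-\lambda(L+3)$. By \eqref{eq:probe}, the sum of $g^\star-\mu(A_t)$ over both stages is $O(NL^2/\lambda+\lambda L\ell)=O(\lambda L\ell)$. Thus (S3) follows from (iii). Finally, each level is encoded by an action and two counts. The state consists of $O(1)$ actions and counters bounded by $T$, which proves (S1).
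\end{proof}

Lemmas~\ref{lem:schedule} and~\ref{lem:bandit} prove Theorem~\ref{thm:bandit}. The slot index adds $O(\log T)$ bits of physical memory.

\subsection{A Sampler for MDPs}

\begin{lemma}\label{lem:mdp}
Episodic MDPs have $(n,m)$-samplers with $n=O(H^4SAL+L^2)$ and $m=O(S^2AH\log T+L)$.
\end{lemma}
\begin{proof}
We use standard count-based confidence widths \citep{jaksch10}. For each stage, state and action, the routine counts the $2S$ possible pairs of rounded reward and next state. A triple visited $k$ times receives the width $\beta=\min\{1,\sqrt{L/k}\}$, with $\beta=1$ and an arbitrary empirical law if $k=0$. Apply Hoeffding's inequality to every subset of outcomes. With probability at least $1-SAHT4^Se^{-2L}\ge1-e^{-L}$, every empirical law is always within $\beta$ of the true law in total variation. Assume this event.

Let $\hat\mu(\pi)$ be the normalized value of $\pi$ in the empirical MDP. Let $w(\pi)$ and $\hat w(\pi)$ be the expected sums of widths along a trajectory of $\pi$ in the true and empirical MDPs, respectively. Coupling the two trajectories step by step shows that their laws are within $\min\{w(\pi),\hat w(\pi)\}$ in total variation. Hence
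\[
|\hat\mu(\pi)-\mu(\pi)|\le\hat w(\pi),\qquad\hat w(\pi)\le(1+H)\,w(\pi).
\]

\emph{First stage.} Before episode $t$, put $\hat g=\hat\mu+\lambda\log q$ and define
\[
y=\max_\pi\big(\hat g(\pi)-\hat w(\pi)\big),\qquad\Pi_t=\{\pi:\hat g(\pi)+\hat w(\pi)\ge y-\lambda L\},\qquad\omega_t=\max_{\pi\in\Pi_t}\hat w(\pi).
\]
If $\omega_t>\bl$, play a policy $\pi_t\in\Pi_t$ attaining $\omega_t$. Otherwise end the stage.

Since $y\le g^\star$, the set $\Pi_t$ contains every policy with $g(\pi)\ge g^\star-\lambda L$. In particular it contains a maximizer of $g$, so $y\ge g^\star-2\omega_t$. It follows that
\begin{equation}\label{eq:plausible}
\mu(\pi)\ge g(\pi)\ge g^\star-4\omega_t-\lambda L\qquad\text{for all }\pi\in\Pi_t.
\end{equation}
In the first $\tau$ episodes, the widths of the visited triples sum to at most $3H\sqrt{LSA\tau}$, by $\beta\le\sqrt{2L/(k+1)}$ and Cauchy--Schwarz. By the Azuma--Hoeffding inequality, except with probability $e^{-L}$, the sum $\sum_{t\le\tau}w(\pi_t)$ exceeds this bound by at most $H\sqrt{L\tau}$ for every $\tau$ in this stage. On both good events,
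\[
\sum_{t\le\tau}\omega_t\le8H^2\sqrt{LSA\tau}.
\]
Since each $\omega_t$ exceeds $\bl$, the stage lasts at most $64H^4SAL/\bl^2$ episodes. The routine outputs a fixed policy if it would exceed this limit.

\emph{Second stage.} Freeze the counts and the set $\Pi_t$. For $\pi\in\Pi_t$, let $u(\pi)=\hat\mu(\pi)+\bl\in[\mu(\pi),\mu(\pi)+2\bl]$. Make up to $21L$ trials. In each, draw $\pi\in\Pi_t$ with probability proportional to $q(\pi)e^{u(\pi)/\lambda}$, toss the coin of Lemma~\ref{lem:coin} with $u(\pi)$, and output $\pi$ on heads. If all trials fail, output a fixed policy. This takes $O(L^2/\bl^2)$ episodes.

Each trial succeeds with probability at least $e^{-3}(1-2e^{-L})\ge1/21$. Its output has the form in (ii), with $\alpha_\pi\le2e^{-L}$ on $\Pi_t$. By (i), the total error is at most $(N+5)e^{-L}\le1/T$, which proves (S2). For $\lambda\le1$, \eqref{eq:plausible} bounds the sum of $g^\star-\mu(\pi_t)$ over both stages by $O(H^4SAL/\lambda+\lambda L\ell)=O(\lambda L\ell)$, so (S3) follows from (iii). The state consists of $2S^2AH$ counts, $O(1)$ policies and $O(1)$ further counters, which proves (S1).
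\end{proof}

Here $L=O(SH\log A+\log T)$, so $nm=\widetilde O(S^4A^2H^6)$. Lemmas~\ref{lem:schedule} and~\ref{lem:mdp} prove Theorem~\ref{thm:mdp}.

\section{Proof of Theorem \ref{thm:suff}}

Let $\tA$ attain $\cD(R)$ and be conditionally independent of the whole interaction given $\cE$. Define the agent recursively, starting from a constant $U_1$. It draws $A_t$ from $\bP(\tA\in\cdot\mid U_t)$, computes $p_t=\bP(\tA\in\cdot\mid U_t,A_t,O_t)$, and stores $U_{t+1}=(\lceil NTp_t(a)\rceil)_a$. The entries are nonnegative integers with sum at most $N(T+1)$. There are at most $\binom{N(T+2)}{N}\le(e(T+2))^N$ such vectors, so the agent has capacity $C$.

The vector $U_{t+1}/(N(T+1))$ has total mass at most one and dominates $\frac{T}{T+1}p_t$. Since cross-entropy bounds entropy,
\[
\bH(\tA\mid U_{t+1})\le\bH(\tA\mid U_t,A_t,O_t)+1/T.
\]
Telescoping and data processing give
\[
\sum_{t=1}^T\bI\big(\tA;(A_t,O_t)\mid U_t\big)\le\bI(\tA;U_{T+1})+1\le R+1.
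\]
Apply the information-ratio bound to the conditional law of $\cE$ given $U_t$. By Cauchy--Schwarz,
\[
\sum_{t=1}^T\bE[\mu(\tA)-\mu(A_t)]\le\sqrt{\Gamma T(R+1)}.
\]
Adding $T\,\bE[\mu^\star-\mu(\tA)]=T\cD(R)$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:gap}}

Set
\[
\eta=\frac{1}{1000\sqrt T},\qquad\eps=\min\Big\{\frac14,\ \eta\,(N/C)^{1/4}\Big\},\qquad\Lambda=\eps/\eta\ge1.
\]
The environment is $\cE=(\theta_1,\dots,\theta_N)$, with independent coordinates. Each equals $\eps$ with probability $1/N$, and is otherwise equally likely to be $0$ or $-\eta$. The observation is $O_t=(Y_{t,1},\dots,Y_{t,N})$. Given $\cE$, the $Y_{t,i}\in\{-1,1\}$ are independent with means $\theta_i$. Action $i$ earns $(1+Y_{t,i})/2$. Let $G=\{i:\theta_i=\eps\}$ be the set of good actions.

We begin with a single coordinate. The next lemma shows that a process which barely distinguishes $0$ from $-\eta$ along the way cannot end up distinguishing $0$ from $\eps$. Its proof compares the law under $\eps$ with a linear extrapolation of the other two laws.

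\begin{lemma}\label{lem:extrap}
Let $\theta\in\{-\eta,0,\eps\}$ be a parameter. Suppose the law of $Z_1$ does not depend on $\theta$, that $Y_t\in\{-1,1\}$ has mean $\theta$ and is independent of $Z_t$, and that $Z_{t+1}$ is drawn from $(Z_t,Y_t)$ by a kernel not depending on $\theta$. Let $r_t$ be the density of the law of $Z_t$ under $-\eta$ with respect to its law under $0$, and put
\[
\Delta_t=\bE_0\left[\frac{(r_t-1)^2}{r_t+1}\right].
\]
Then, for every function $f$ with values in $[0,1]$,
\[
\bE_\eps f(Z_t)\le5\Lambda\,\bE_0f(Z_t)+8000\,\eps^2\Lambda^2\sum_{s<t}\Delta_s.
\]
\end{lemma}
\begin{proof}
Let $w_t$ be the corresponding density under $\eps$, and let $x_t=1+\Lambda(1-r_t)$. Under $\theta=0$, the sign $Y_t$ is uniform. The two densities of $(Z_t,Y_t)$ are $r_t(1-\eta Y_t)$ and $w_t(1+\eps Y_t)$, so
\begin{equation}\label{eq:update}
(x_{t+1},w_{t+1})=\bE_0\big[\big(x_t+\eps r_tY_t,\ w_t(1+\eps Y_t)\big)\bigm|Z_{t+1}\big].
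\end{equation}
Define $h(x)=|x|$ for $|x|\ge\frac12$ and $h(x)=x^2+\frac14$ otherwise. This function is convex and $1$-Lipschitz, its derivative is $2$-Lipschitz, and $h(x)\ge\max\{|x|,\frac14\}$. Consider the potential
\[
\Phi_t=\bE_0\sqrt{h(x_t)^2+w_t^2},\qquad\Phi_1=\sqrt2.
\]
The integrand is convex in $(x_t,w_t)$. By Jensen's inequality, we may drop the conditional expectation in \eqref{eq:update} when bounding $\Phi_{t+1}$ from above.

Fix $Z_t$, omit the time index, and put $z=(h(x),w)$. The updated vector is $(1+\eps Y)z+(e_Y,0)$, where
\[
e_Y=h(x+\eps rY)-(1+\eps Y)h(x).
\]
By convexity, $\bE_Ye_Y=\bE_Yh(x+\eps rY)-h(x)\ge0$. We use the Euclidean inequality $\|a+b\|\le\|a\|+(2\langle a,b\rangle+\|b\|^2)/(2\|a\|)$, together with $\|z\|\ge h(x)$ and $\eps\le\frac14$. The mean norm of the updated vector exceeds $\|z\|$ by at most
\[
Q=\bE_Ye_Y+\frac{2\,\bE_Ye_Y^2}{3h(x)}.
\]
Let $y=|x-1|=\Lambda|r-1|$, so that $r\le1+y\le2+|x|$. We claim that $Q\le2000\,\eps^2y^2/(r+1)$.

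\emph{Case $y\le\frac15$.} Here $r\le\frac65$ and $x\pm\eps r\ge\frac12$, so $e_Y=\eps Y(r-x)$. This has mean zero, and $|r-x|\le2y$. Since $h(x)\ge\frac45$, we get $Q\le\frac{10}3\eps^2y^2$, which proves the claim.

\emph{Case $y>\frac15$.} We have $(1+y)/9\le h(x)\le1+y$ and $|e_Y|\le\eps r+\eps h(x)\le2\eps(1+y)$. The second term of $Q$ is therefore at most $24\eps^2(1+y)$. The first term is at most $\eps^2r^2$, and it vanishes unless $|x|<\frac12+\eps r$. That inequality implies $|x|<\frac12+\frac14(2+|x|)$, hence $|x|<\frac43$ and $r\le\frac{10}3$. Thus $Q\le28\eps^2(1+y)$. The claim follows because $(1+y)(r+1)\le(1+y)(2+y)\le66y^2$.

Taking expectations and summing over time gives
\[
\Phi_t-\sqrt2\le2000\,\eps^2\Lambda^2\sum_{s<t}\Delta_s.
\]
Finally, let $\varphi=\sqrt{h(x_t)^2+w_t^2}-(x_t+w_t)/\sqrt2$. Then $\varphi\ge0$, and $\bE_0\varphi=\Phi_t-\sqrt2$ because $\bE_0x_t=\bE_0w_t=1$. Since $x_t\le1+\Lambda\le2\Lambda$, we have $\varphi\ge(1-1/\sqrt2)w_t-\sqrt2\Lambda$, and so $w_t\le5\Lambda+4\varphi$. Multiply by $f(Z_t)$ and take expectations under $\theta=0$.
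\end{proof}

To apply the lemma to action $i$, we attach the future rewards of all other actions to the agent's state:
\[
Z_t^i=\big(U_t,(V_t^j)_{j\ne i}\big),\qquad V_t^j=(Y_{t,j},\dots,Y_{T,j}).
\]
Condition on $\theta_i$ only. The law of $Z_1^i$ does not depend on $\theta_i$, and $Y_{t,i}$ is independent of $Z_t^i$. The pair $(Z_t^i,Y_{t,i})$ contains $U_t$, $O_t$ and every $V_{t+1}^j$ with $j\ne i$, so it generates $Z_{t+1}^i$ by a fixed kernel. The hypotheses of Lemma~\ref{lem:extrap} thus hold. Write $\Delta_t^i$ for the resulting divergence.

The next lemma shows that revealing these future rewards costs only a constant factor. Its chain-rule step is the area theorem for erasure channels \citep{ashikhmin04}.

\begin{lemma}\label{lem:sum}
For every $t\le T$, $\ \sum_{i=1}^N\Delta_t^i\le16\,\bI(\cE;U_t)$.
\end{lemma}
\begin{proof}
Let $\xi_1,\dots,\xi_N$ be independent fair bits, independent of $G$, with $\theta_j=-\eta\xi_j$ for $j\notin G$. Given $(G,\xi)$, the state $U_t$ and the columns $V_t^j$ are independent. Given $G$, the two possible laws of $V_t^j$ are within $\sqrt{T\eta^2/2}\le\frac12$ in total variation, by Pinsker's inequality. They therefore share a common component of mass $\frac12$.

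We may thus generate the columns as follows. Give each $j$ an independent label $\tau_j$, uniform on $[0,1]$. If $\tau_j>\frac12$, draw $V_t^j$ from the common component, without using $\xi_j$. Otherwise draw it from the remaining component, which is determined by $(G,\xi_j)$. For $s\in[0,1]$, define
\[
J_i(s)=\bI\big(\xi_i;U_t\bigm|G,\ (\tau_j)_{j\ne i},\ (\xi_j:j\ne i,\ \tau_j\le s)\big).
\]
The bit $\xi_i$ is independent of the conditioning variables. Hence $J_i(s)$ equals the information about $\xi_i$ in $U_t$ and those variables jointly, and it is non-decreasing in $s$. Applying the chain rule in increasing order of the labels gives
\[
\bI(\cE;U_t)\ge\bI(\xi;U_t\mid G)=\sum_i\int_0^1J_i(s)\,ds\ge\frac12\sum_iJ_i(\tfrac12).
\]
By the construction of the columns and data processing,
\[
J_i(\tfrac12)\ge\bP(i\notin G)\,\bI(\xi_i;Z_t^i\mid i\notin G)\ge\tfrac12\,\bI(\xi_i;Z_t^i\mid i\notin G).
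\]
Let $r$ be the density that defines $\Delta_t^i$. Given $i\notin G$, the law of $Z_t^i$ has density $(1+r)/2$ with respect to its law under $\theta_i=0$, and the posterior probability of $\xi_i=1$ is $r/(1+r)$. Pinsker's inequality gives
\[
\bI(\xi_i;Z_t^i\mid i\notin G)\ge\bE_0\left[\frac{1+r}2\cdot2\Big(\frac r{1+r}-\frac12\Big)^2\right]=\frac{\Delta_t^i}4.
\]
Combining the last three displays proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Apply Lemma~\ref{lem:extrap} to $Z^i$ with $f(Z_t^i)=\bP(A_t=i\mid U_t)$. Since $\bP(\theta_i=0)\ge\frac14$, we have $\sum_i\bP(A_t=i\mid\theta_i=0)\le4$. Lemma~\ref{lem:sum} and the bound on average load then give
\[
\bP(A_t\in G)=\frac1N\sum_i\bP(A_t=i\mid\theta_i=\eps)\le\frac{20\Lambda+128000\,\eps^2\Lambda^2\,CT}{N}.
\]
Now $\Lambda\le N^{1/4}$ and $\eps^2\Lambda^2=\eta^2\Lambda^4\le10^{-6}N/(CT)$. For $N\ge1000$, it follows that
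\[
\bP(A_t\in G)\le20N^{-3/4}+0.128<\tfrac14.
\]
On the other hand, $\bP(G\ne\emptyset)\ge1-1/e$. In every period, with probability more than $\frac13$, a good action exists and the agent does not choose one. It then loses at least $\eps/2$ in mean reward. Therefore $\BR\ge T\eps/6$, which is the stated bound.
\end{proof}

\end{document}
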